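# A Short Proof of Strekalovsky's Global Optimality Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a convex function on a locally convex space have a weakly compact Lebesgue set that lies in the algebraic interior of its domain and satisfies Slater's condition. Strekalovsky's theorem characterizes inclusion in this set, and hence global maximizers of the function, by the subgradients at the extreme points of the set. We prove the theorem by one separation of a point from a compact convex set, one choice of an extreme point and one inequality for chords. No polars, separation of epigraphs, subdifferential calculus or continuity of the function are needed.

**Key words:** Lebesgue set, Extreme points, Subdifferential, Convex maximization, Lagrange multiplier.

## 1. Introduction

A first-order test at a single point settles a convex minimization problem. It does not settle the problem

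$$f(x)\to\max,\quad x\in D, \tag{P}$$

with convex $f$. Indeed, Rockafellar's condition $\partial f(z)\subset N(z|D)$ [3] may hold at points $z$ that are far from optimal. A global condition needs more information. Hiriart-Urruty [4] obtained it from all the $\varepsilon$-subdifferentials at $z$, and Strekalovsky [2] from the exact subdifferentials along the level surface $f(y)=f(z)$. The latter condition was studied further in [5, 6]; see [7] for more recent conditions and references.

Geometrically, $z\in D$ solves (P) exactly when $D$ lies in the Lebesgue set

$$S=\{x \mid f(x)\le f(z)\}.$$

The main result of [1] (Proposition 2, restated for (P) as Theorem 1) says that, under assumptions (H1)–(H3) below, this inclusion is equivalent to

$$\partial f(y)\subset N(y|D)\quad \forall y\in \operatorname{Ext}S .$$

Thus only the extreme points of $S$ have to be tested.

The proof in [1] is the only published proof of this extreme-point form that we know. It passes to polars, splits the polar of $S-z$ into two parts, and treats one part by the formula $N(z|S)=\operatorname{cone}\partial f(z)$. For the other part it separates the epigraph of $f$ from a horizontal half-hyperplane and excludes the degenerate cases one by one.

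Two familiar shortcuts suggest themselves when a point $x$ lies outside $S$.

a) One may project $x$ onto $S$ and quote the formula for the normal cone [3, Section 23] (see [8] for general versions). This requires a projection, and the quoted formula contains the real difficulty.

b) One may take a subgradient at the point where the segment from a Slater point to $x$ leaves $S$. Under the assumptions of [1] there may be no such subgradient (Example 1).

Neither shortcut produces an extreme point by itself.

The aim of this paper is a short and complete proof in the generality of [1]. From [1] we keep the idea of maximizing a linear functional at an extreme point and rescaling it into a subgradient. The rescaling factor is now written down explicitly, as the supremum of a ratio (Lemma 1). The statement of this lemma is classical: it is the multiplier rule for one convex constraint (cf. [9]). Its proof adapts the comparison of ratios used by Helly and Banach to extend a functional by one dimension [10, Theorem 3.2]. Our contribution is the observation that this comparison replaces all the machinery listed above.

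Section 2 contains the proof. Section 3 deduces the condition for (P), and Section 4 gives an application to a reverse convex constraint.

## 2. Chords and inclusions of sets

Let $X$ and $X^*$ be real vector spaces in separating duality. As in [1], topological notions refer to $\sigma(X,X^*)$. For $A\subset X$ and $y\in X$ put

$$N(y|A)=\{y^*\in X^* \mid \langle y^*,x-y\rangle\le 0\quad \forall x\in A\}.$$

A point $y\in A$ belongs to the algebraic interior $\operatorname{core}A$ if, for every $d\in X$, we have $y+td\in A$ for all small $t>0$.

Let $f:X\to\mathbb R\cup\{+\infty\}$ be convex, let $f(z)<+\infty$, and let $S=\{x\in X\mid f(x)\le f(z)\}$. As usual, $y^*\in\partial f(y)$ means that $f(y)$ is finite and $\langle y^*,u-y\rangle\le f(u)-f(y)$ for all $u\in X$. The assumptions are:

- **(H1)** $S\subset\operatorname{core}\operatorname{dom}f$;
- **(H2)** $S$ is compact;
- **(H3)** $f(v)<f(z)$ for some $v\in X$.

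These are the standing assumptions (21), (22) of [1], except that (H1) asks only for the algebraic interior. It therefore covers the interior in any vector topology. We do not assume that $f$ is closed.

We quote two textbook facts about a nonempty compact convex set $K\subset X$.

- **(F1)** *If $x\notin K$, there is $p\in X^*$ with $\max_{u\in K}\langle p,u\rangle<\langle p,x\rangle$* [10, Theorem 3.4].
- **(F2)** *$K$ has an extreme point* (Krein–Milman [10, Theorem 3.23]).

LEMMA 1. *Let $g:X\to\mathbb R\cup\{+\infty\}$ be convex and let $h:X\to\mathbb R$ be affine, with $h\le0$ wherever $g\le 0$. Suppose that $g(v)<0$ for some $v$, and that $h$ is positive at some point of $\operatorname{dom}g$. Then the number*

$$\mu=\sup\{h(b)/g(b)\mid 0<g(b)<+\infty\}$$

*is positive and finite, and $h\le\mu g$ on $X$.*

*Proof.* At a point of $\operatorname{dom}g$ where $h>0$ we also have $g>0$, so $\mu>0$. Let $g(a)\le0<g(b)<+\infty$. The point

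$$c=\frac{g(b)\,a-g(a)\,b}{g(b)-g(a)}$$

is the point of $[a,b]$ at which the chord of $g$ vanishes. Convexity gives $g(c)\le0$. Hence $h(c)\le0$, that is,

$$h(a)\le g(a)\,\frac{h(b)}{g(b)}. \tag{1}$$

With $a=v$ this gives $\mu\le h(v)/g(v)<+\infty$. Letting $h(b)/g(b)$ tend to $\mu$ in (1), we obtain $h\le\mu g$ wherever $g\le0$. Where $g>0$, the same inequality holds by the definition of $\mu$, or trivially if $g=+\infty$. □

PROPOSITION 1 ([1, Proposition 2]). *Assume* (H1), *and let $A\subset X$.*

i) *If $A\subset S$, then*

$$\partial f(y)\subset N(y|A)\quad\forall y\in\operatorname{Ext}S. \tag{2}$$

ii) *If* (H2) *and* (H3) *also hold, then for every $x\notin S$ there exist $y\in\operatorname{Ext}S$ and $y^*\in\partial f(y)$ such that*

$$f(y)=f(z),\qquad \langle y^*,x-y\rangle>0. \tag{3}$$

*In particular, (2) then implies $A\subset S$.*

*Proof.* i) Let $x,y\in S$ and $y^*\in\partial f(y)$ satisfy $\langle y^*,x-y\rangle>0$. Then $f(y)<f(x)\le f(z)$. By (H1), the convex function $t\mapsto f(y-t(x-y))$ is finite near $0$, hence continuous at $0$. So $y-t(x-y)\in S$ for some $t>0$. The point $y$ lies strictly between this point and $x$, and is therefore not extreme.

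ii) Take $p$ from (F1) with $K=S$. The maximizers of $p$ on $S$ form a nonempty compact convex set $F$, which has an extreme point $y$ by (F2). Any segment in $S$ having $y$ as an inner point lies in $F$, so $y\in\operatorname{Ext}S$.

Put $g=f-f(z)$ and $h=\langle p,\cdot-y\rangle$. Then $h\le0$ on $S$, and $h(x)>0$. By (H1), $y+t(x-y)\in\operatorname{dom}f$ for some $t>0$, and $h$ is positive at this point. In view of (H3), Lemma 1 applies. With $y^*=p/\mu$ it gives

$$\langle y^*,u-y\rangle\le f(u)-f(z)\quad\forall u\in X. \tag{4}$$

Setting $u=y$ and recalling that $y\in S$, we get $f(y)=f(z)$. Now (4) says that $y^*\in\partial f(y)$, and $\langle y^*,x-y\rangle=h(x)/\mu>0$. □

*Remarks.* 1) The two quoted facts are used only to obtain what the conclusion itself asserts: that $x$ can be separated from $S$, and that $S$ has an extreme point.

2) The argument in ii) works for every $p\ne0$, with $x-y$ replaced by any direction on which $p$ is positive. So, under (H1)–(H3), every nonzero functional attains its maximum over $S$ at an extreme point $y$ with $f(y)=f(z)$, and is a positive multiple of a subgradient there. This contains the nontrivial half of [1, Proposition 1].

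3) Assumption (H1) is not repeated in the wording of [1, Proposition 2], but it cannot be omitted. Let $f(x)=x$ on $[0,1]$ and $f=+\infty$ elsewhere on $\mathbb R$, with $z=1$ and $A=S$. Then (2) fails for $y=0$, $y^*=1$.

## 3. Convex maximization over an arbitrary set

Let $f$, $z$ and $S$ be as in Section 2, and let $D\subset X$ be any set containing $z$.

THEOREM 1 ([1, Theorem 1]). *If $z$ is a global solution of* (P), *then*

$$\left.\begin{array}{l}\forall y\in\operatorname{Ext}S \text{ with } f(y)=f(z),\quad\forall y^*\in\partial f(y):\\[2pt] \langle y^*,x-y\rangle\le0\quad\forall x\in D.\end{array}\right\} \tag{5}$$

*Under* (H1)–(H3), *condition (5) is also sufficient for $z$ to be a global solution.*

*Proof.* If $z$ is a solution, then $\langle y^*,x-y\rangle\le f(x)-f(y)=f(x)-f(z)\le0$ for all $x,y,y^*$ in (5). If it is not, some $x\in D$ lies outside $S$, and (3) contradicts (5). □

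*Remark.* The second line of (5) says that $\langle y^*,x^k-y\rangle$ has a nonpositive limit along every maximizing sequence $\{x^k\}$ of the linearized problem $\langle y^*,x\rangle\to\max$, $x\in D$. Hence [1, Theorem 2] follows as well.

The next example shows that avoiding continuity matters in this setting.

EXAMPLE 1. Let $X=\ell^\infty$, $X^*=\ell^1$, $f=\|\cdot\|_\infty$ and $f(z)=1$. The function is finite everywhere, $f(0)<1$, and $S$ is compact by the Banach–Alaoglu theorem. So (H1)–(H3) hold.

Consider $w=(1-1/n)_{n\ge1}$, for which $f(w)=1$. A subgradient $q$ at $w$ would satisfy $\|q\|_1\le1$ and $\langle q,w\rangle=1$, which is impossible. The segment from $0$ to $2w$ thus leaves $S$ at a point with empty subdifferential, and shortcut b) of the Introduction fails.

Moreover, the epigraph of $f$ has empty interior in every locally convex topology compatible with the duality. Otherwise $f$ would be continuous, and so subdifferentiable at $w$. The separation used in [1], which relies on a nonempty interior, is therefore unavailable as written.

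Proposition 1 still applies. If $|x_n|>1$, then (3) holds for any sequence $y$ of signs with $y_n=\operatorname{sign}x_n$, and $y^*=y_ne_n$.

## 4. Minimization under a reverse convex constraint

Now let $f(z)=0$, and consider the problem

$$\varphi(x)\to\min,\quad f(x)\ge0, \tag{R}$$

where $\varphi:X\to\mathbb R\cup\{+\infty\}$ is finite at $z$. Put

$$L=\{x\mid\varphi(x)\le\varphi(z)\},\qquad L_0=\{x\mid\varphi(x)<\varphi(z)\}.$$

THEOREM 2. *Let $f$ be convex with $f(z)=0$, and let* (H1)–(H3) *hold. The condition*

$$\partial f(y)\subset N(y|L)\quad\forall y\in\operatorname{Ext}S \tag{6}$$

i) *is necessary for $z$ to solve* (R) *if $L\subset\operatorname{cl}\operatorname{co}L_0$;*

ii) *is sufficient for $z$ to solve* (R) *if $L_0\subset\operatorname{core}\operatorname{co}L$.*

*Both inclusions hold when $\varphi$ is convex and finite and $L_0\neq\emptyset$.*

*Proof.* By Proposition 1, condition (6) means that $L\subset S$. On the other hand, $z$ solves (R) exactly when $f<0$ on $L_0$.

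i) If $z$ is a solution, the closed convex set $S$ contains $L_0$, and hence $L$.

ii) Let $L\subset S$ and $x\in L_0$. For some $t>0$ the point $x'=x+t(x-v)$ lies in $\operatorname{co}L\subset S$. Then $(1+t)f(x)\le f(x')+tf(v)<0$.

Finally, let $\varphi$ be convex and finite, and let $w\in L_0$. Each $x\in L$ is the limit of the points $x+t(w-x)\in L_0$ as $t\downarrow0$. Also $L_0\subset\operatorname{core}L$, since $\varphi$ is continuous along lines. □

*Remark.* Theorem 2 is a variant of [1, Theorem 4] with different assumptions on the objective. We do not claim Theorems 3 and 4 of [1] as printed. Assumption (41) there, on the biconjugate $\varphi^{**}$, is not enough for either direction of Theorem 4. To see this, take $X=\mathbb R$, $f(x)=x^2-1$ and $z=1$.

a) For $\varphi\equiv0$, the point $z$ is optimal but (6) fails.

b) For $\varphi(x)=x$ on $[-1,1]$ and $\varphi(x)=|x|+1$ elsewhere, $L=S$ and (6) holds, but the feasible point $-1$ is better than $z$.

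In both cases $\varphi^{**}$ is finite everywhere and $\varphi^{**}(z)=\varphi(z)$, so (41) of [1] is satisfied.

## 5. Conclusion

For a convex function whose Lebesgue set satisfies (H1)–(H3), the chord inequality (1) and the facts (F1), (F2) yield:

- the characterization from [1] of inclusion in the Lebesgue set, through subgradients at its extreme points;
- the global optimality condition from [1] for convex maximization over an arbitrary set;
- the corresponding condition for a reverse convex constraint, under the assumptions on the objective stated in Theorem 2.
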